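\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{assu}{Assumption}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A direct proof of the rank condition for solvability of the Inverse Optimal Control problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short proof is given of the theorem of Islam, Herrmann and Carrasco on the soft-constrained method of Inverse Optimal Control (IOC). For bounded data on a finite interval, the theorem states that a rank condition on a time-varying observability matrix makes the reduced Riccati matrix positive definite and the IOC problem uniquely solvable. The proof consists of one completion of squares and the product rule. It needs no transition matrix, Gramian or comparison theorem, and the only result it quotes is the existence and uniqueness theorem for ordinary differential equations. The argument also yields uniqueness for the hard-constrained method on the same finite interval, and an exact test for the soft-constrained method for controllable single-input second-order linear systems with diagonal weights and a stable closed loop.
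\end{abstract}

\section{Introduction}
Inverse Optimal Control (IOC) seeks the cost function which explains an observed motion. When the cost is a weighted sum of known basis functions, the weights can be estimated by minimising the error in the optimality conditions along the measured trajectory. It is then important to know whether the trajectory determines the weights.

The inverse problem goes back to Kalman \cite{kalman64}. Keshavarz \emph{et al.} \cite{keshavarz} minimise optimality residuals for convex programmes, and Johnson \emph{et al.} \cite{johnson} do so for the minimum principle, which gives the soft-constrained method. Molloy \emph{et al.} \cite{molloy} propose a hard-constrained method, and relate uniqueness for the soft-constrained method to the rank of a Riccati solution; see also \cite{karg}. A rank test in discrete time is given in \cite{jin}.

Islam, Herrmann and Carrasco \cite[Theorem 2]{islam} state a condition which can be checked without solving the Riccati equation. Their argument passes through the observability Gramian and rests on four outside results: global Riccati theory \cite{bucy}, a lower bound drawn from \cite{wonham}, a rank criterion for the Gramian \cite{dangelo}, and the uniqueness theorem of \cite{molloy}.

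In this work, that theorem and its companion \cite[Theorem 1]{islam} are proved without these four results. A null vector of the Riccati matrix starts a trajectory with zero residual, and differentiating this residual produces the observability matrix. The individual devices are classical. Completing the square and bounding a Riccati solution by a trial cost belong to linear quadratic theory \cite{kalman60,brockett}, as does the observation that zero cost forces zero output \cite{anderson}. Repeated differentiation of the output is the idea behind the Silverman--Meadows test \cite{silverman}. The contribution is to apply them directly to the residual problem, whose state has no drift. A constant trajectory then bounds the Riccati solution, and the subspace of unknown parameters is preserved along every trajectory.

The remainder is arranged as follows. Section II recalls the two methods. Section III contains the complete proof. Section IV applies the argument to second-order Linear Time Invariant (LTI) systems, Section V gives examples and Section VI draws conclusions.

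\section{Preliminaries}
This section fixes the setting, largely in the notation of \cite{islam}. The Euclidean norm is $\Vert\cdot\Vert$, and inequalities between symmetric matrices refer to quadratic forms. Equalities between functions of time hold almost everywhere.

The primary problem, on a finite interval $[t_0,t_f]$, is
\begin{equation}\label{primary}
\begin{aligned}
&\underset{u}{\text{minimise}} && \int_{t_0}^{t_f}c^T\phi(t,x,u)\,dt\\
&\text{subject to} && \dot x=f(t,x,u),\quad x(t_0)=x_0,
\end{aligned}
\end{equation}
where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $c\in\mathbb R^k$. The functions $f$ and $\phi$, a measured pair $(x,u)$ and some entries of $c$ are known. With gradients evaluated along $(x,u)$, let
\begin{equation*}
F=\begin{bmatrix}F_x\\ C\end{bmatrix}
=\begin{bmatrix}\nabla_x\phi^T&\nabla_xf^T\\ \nabla_u\phi^T&\nabla_uf^T\end{bmatrix},\qquad
B=\begin{bmatrix}\mathbf 0_{k\times n}\\ I_n\end{bmatrix},
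\end{equation*}
and put $A=-BF_x$ and $l=k+n$.

\begin{assu}\label{bounded}
The matrix $F$ is measurable and bounded on $[t_0,t_f]$. Equivalently, so are $A$ and $C$.
\end{assu}

The following form of the existence and uniqueness theorem will be used \cite[Appendix C]{sontag}. A differential equation whose right-hand side is polynomial in the unknown, with bounded measurable coefficients, has a unique local absolutely continuous solution through each point. This solution continues in both directions of time for as long as it stays bounded. If the equation is linear, it exists on the whole interval.

\subsection{Soft-constrained method}
A \emph{trajectory} of the secondary problem is an absolutely continuous function $z=[c^T\ p^T]^T$ with $\dot z=Bv$ and $v$ square integrable. Thus the weights $c$ are constant, and $v=\dot p$ is the derivative of the costate. Its residual and cost are
\begin{equation}\label{residual}
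r=\begin{bmatrix}v+F_xz\\ Cz\end{bmatrix},\qquad
J(z)=\int_{t_0}^{t_f}\Vert r\Vert^2dt.
\end{equation}
The costate and stationarity conditions of the minimum principle are $r=\mathbf 0$, that is,
\begin{equation}\label{zero}
\dot z=Az,\qquad Cz=\mathbf 0.
\end{equation}

Let $\mathcal V\subset\mathbb R^l$ be the subspace of vectors which vanish in the positions of the known weights, and let the columns of $N_s$ be a basis of $\mathcal V$. Let $\bar z$ carry the known weights in those positions and zeros elsewhere. The soft-constrained IOC problem \cite{johnson} is
\begin{equation}\label{soft}
\text{minimise } J(z)\quad\text{subject to}\quad z(t_0)\in\bar z+\mathcal V.
\end{equation}
Its Riccati equation \cite[(10)]{islam} can be written as
\begin{equation}\label{riccati}
\dot P=K^TK-F^TF,\quad K=B^TP+F_x,\quad P(t_f)=\mathbf 0.
\end{equation}
The right-hand side is symmetric, and hence so is $P$. The matrix $P(t_0)$ is denoted by $P(0)$ in \cite{islam}.

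\subsection{Hard-constrained method}
The method of \cite{molloy} enforces the costate equation by setting $p=Lc$, where $\dot L=-\nabla_x\phi^T-\nabla_xf^TL$ and $L(t_f)=\mathbf 0$. With the known weights fixed, it minimises
\begin{equation}\label{hard}
c^TWc=\int_{t_0}^{t_f}\Vert(\nabla_u\phi^T+\nabla_uf^TL)c\Vert^2dt,
\end{equation}
where $W$ is symmetric. Let the columns of $N_h$ be a basis of the vectors in $\mathbb R^k$ which vanish in the known positions.

\subsection{Motivation for a direct proof}
The proof of \cite[Theorem 2]{islam} bounds $N_s^TP(t_0)N_s$ from below by $N_s^T\mathcal GN_s$, where $\mathcal G$ is the observability Gramian of $(C,A)$ on an interval $[t_0,T]$. As printed, this inequality can fail; see Example 1. The theorem itself is correct, and no such estimate is needed to prove it.

\section{Solvability of the IOC problem for a general nonlinear primary problem}
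In this section, the theorem is proved for the soft-constrained method and then carried over to the hard-constrained method.

\subsection{Solvability for the soft-constrained method}
\subsubsection{Completing the square}
The following lemma is known \cite{johnson}, \cite[Lemma 2]{karg}. Its proof is included to keep the argument self-contained.

\begin{lem}\label{square}
Under Assumption \ref{bounded}, the solution $P$ of (\ref{riccati}) exists on $[t_0,t_f]$ and is positive semi-definite. Among the trajectories with $z(t_0)=z_0$, exactly one minimises $J$, and its cost is $z_0^TP(t_0)z_0$.
\end{lem}

\emph{Proof:} Let $P$ exist on $[s,t_f]$. Along any trajectory,
\begin{align*}
\frac{d}{dt}(z^TPz)&=\Vert Kz\Vert^2-\Vert Fz\Vert^2+2v^T(K-F_x)z\\
&=\Vert v+Kz\Vert^2-\Vert r\Vert^2,
\end{align*}
and therefore
\begin{equation}\label{identity}
\int_s^{t_f}\!\Vert r\Vert^2dt=z(s)^TP(s)z(s)+\int_s^{t_f}\!\Vert v+Kz\Vert^2dt.
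\end{equation}
For arbitrary $z(s)$, the feedback $v=-Kz$ gives $P(s)\geq\mathbf 0$. The choice $v=\mathbf 0$ keeps $z$ constant and gives $P(s)\leq\int_{t_0}^{t_f}F^TF\,dt$. So $P$ stays bounded and continues to $t_0$. By (\ref{identity}) with $s=t_0$, we have $J(z)\geq z_0^TP(t_0)z_0$, with equality exactly when $v=-Kz$. \hfill$\blacksquare$

\subsubsection{Differentiating a zero residual}
Let $t_0<T\leq t_f$. The pair $(C,A)$ is \emph{observable} on $[t_0,T]$ if (\ref{zero}) has only the zero solution there. Its observability matrix is $Q_o=[Q_{o1}\ \cdots\ Q_{ol}]$, where
\begin{equation}\label{Qo}
Q_{o1}=C^T,\qquad Q_{o(i+1)}=\dot Q_{oi}+A^TQ_{oi}.
\end{equation}
It is said to exist if these derivatives exist almost everywhere.

\begin{thm}\label{main}
Let Assumption \ref{bounded} hold.
\begin{enumerate}
\item[(i)] If $(C,A)$ is observable on $[t_0,T]$, then $P(t_0)>\mathbf 0$.
\item[(ii)] If $Q_o$ exists on $[t_0,T]$ and $Q_p=N_s^TQ_oQ_o^TN_s$ is non-singular on a subset of positive measure, then $N_s^TP(t_0)N_s>\mathbf 0$.
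\end{enumerate}
In either case, $z_0^TP(t_0)z_0$ has exactly one minimiser on $\bar z+\mathcal V$, and the IOC problem (\ref{soft}) has exactly one solution.
\end{thm}

\emph{Proof:} Suppose that $z_0^TP(t_0)z_0=0$. By Lemma \ref{square}, a trajectory $z$ starting at $z_0$ has zero cost, so it satisfies (\ref{zero}). In case (i), this gives $z_0=\mathbf 0$, as required.

In case (ii), suppose also that $z_0\in\mathcal V$. The weights are constant, so $z$ stays in $\mathcal V$; write $z(t)=N_s\xi(t)$. Since $\dot z=Az$, the product rule gives
\begin{equation*}
\frac{d}{dt}\big(Q_{oi}^Tz\big)=Q_{o(i+1)}^Tz.
\end{equation*}
Starting from $Q_{o1}^Tz=Cz=\mathbf 0$, it follows by induction that $Q_o^Tz=\mathbf 0$ almost everywhere on $[t_0,T]$.\footnote{If a function vanishes almost everywhere, its zeros are dense, so its derivative vanishes at each zero where it is differentiable.} Hence $Q_p\xi=\mathbf 0$ almost everywhere, and so $z(t_1)=\mathbf 0$ for some $t_1$. A solution of $\dot z=Az$ which vanishes once vanishes identically. Thus $z_0=\mathbf 0$, as required.

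In either case, $(\bar z+N_s\eta)^TP(t_0)(\bar z+N_s\eta)$ is a quadratic in $\eta$ with positive definite Hessian, so it has exactly one minimiser. By Lemma \ref{square}, so has (\ref{soft}). \hfill$\blacksquare$

\begin{rem}
Part (i) is \cite[Theorem 1]{islam}. Part (ii) contains \cite[Theorem 2]{islam}, where $Q_o$ is also required to be bounded and $Q_p$ to be non-singular almost everywhere on $[t_0,T]$. Replacing $t_f$ by $T$ gives the same conclusions for the IOC problem posed on $[t_0,T]$ alone.
\end{rem}

\begin{rem}
If the data satisfy (\ref{zero}) for the true weights and some costate, that trajectory has zero cost. The unique solution then returns the true weights.
\end{rem}

\subsection{Solvability for the hard-constrained method}
The first assertion below is the one quoted from \cite{molloy} in \cite[Theorem 3]{islam}. The second links it to the rank condition.

\begin{cor}\label{hardcor}
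Let Assumption \ref{bounded} hold. If $N_h^TWN_h$ is non-singular, the hard-constrained problem on the finite interval $[t_0,t_f]$ has exactly one solution. This is the case whenever $N_s^TP(t_0)N_s>\mathbf 0$.
\end{cor}

\emph{Proof:} Since $W\geq\mathbf 0$, non-singularity makes (\ref{hard}) a quadratic in the unknown weights with positive definite Hessian. For the second assertion, take $c\neq\mathbf 0$ in the range of $N_h$. The trajectory $z=[c^T\ (Lc)^T]^T$ has $v+F_xz=\mathbf 0$ and starts at a non-zero $z_0\in\mathcal V$. By Lemma \ref{square}, $c^TWc=J(z)\geq z_0^TP(t_0)z_0>0$. \hfill$\blacksquare$

\section{Solvability of the IOC problem for a second-order LTI primary problem}
This section applies the zero-residual argument to the second-order setting of \cite[Section IV-A]{islam}, where the single-mode case is treated by a rank calculation and the under-damped case by simulation.

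Let $\dot x=Mx+Nu$ with $x\in\mathbb R^2$ and $u\in\mathbb R$. Let $\phi=[x_1^2\ x_2^2\ u^2]^T$, with only $c_3$ known. The data are generated by a feedback $u=\Theta x$, such as an infinite horizon optimal one, and are observed on $[t_0,t_f]$. Define
\begin{equation*}
a=(\tr M)N-MN,\qquad \kappa=a_1N_2+a_2N_1.
\end{equation*}

\begin{cor}\label{lti}
Let $(M,N)$ be controllable and $\bar M=M+N\Theta$ be Hurwitz. Then (\ref{soft}) determines $c_1$ and $c_2$ uniquely if and only if $\kappa\neq0$ and $x_0$, $\bar Mx_0$ are linearly independent.
\end{cor}

\emph{Proof:} For a trajectory in $\mathcal V$ with weights $(d_1,d_2,0)$, put $d=[d_1\ d_2]^T$ and $D=\diag(d)$. Then (\ref{zero}) reads
\begin{equation*}
\dot p+M^Tp+2Dx=\mathbf 0,\qquad N^Tp=0.
\end{equation*}
Impose the second equation and test the first against the basis $N$, $MN$. The test against $N$ is $(MN)^Tp=-2N^TDx$, so $p$ is determined linearly by $d$. By the Cayley--Hamilton theorem, the test against $MN$ then becomes $N^TD\dot x+a^TDx=0$, or
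\begin{equation}\label{gamma}
d^T\Gamma x(t)=0,\qquad \Gamma=\diag(N)\bar M+\diag(a).
\end{equation}
If only $d=\mathbf 0$ satisfies (\ref{gamma}), Lemma \ref{square} gives $N_s^TP(t_0)N_s>\mathbf 0$, and (\ref{soft}) has exactly one solution. Otherwise, a zero-residual trajectory with $d\neq\mathbf 0$ can be added to any solution. So the weights are unique exactly when the vectors $\Gamma x(t)$ span $\mathbb R^2$.

The vectors $x(t)$ span the same space as $x_0$ and $\bar Mx_0$. Also, $a$ is unchanged when $M$ is replaced by $\bar M=(\bar m_{ij})$. With $\tau=\tr\bar M<0$, this gives
\begin{equation*}
\Gamma=\begin{bmatrix}\tau N_1-\bar m_{12}N_2&\bar m_{12}N_1\\ \bar m_{21}N_2&\tau N_2-\bar m_{21}N_1\end{bmatrix}
\end{equation*}
and $\det\Gamma=\tau(\tau N_1N_2-\bar m_{21}N_1^2-\bar m_{12}N_2^2)=\tau\kappa$. The claim follows. \hfill$\blacksquare$

\section{Examples}
The first example concerns the Gramian bound, and the other two illustrate Corollary \ref{lti}.

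\textbf{Example 1:} Let $\dot x=u$ and $\phi=[x^2\ u^2]^T$, with $c_2$ known. Take $x=\cosh(t_f-t)$, which is optimal for $c_1=c_2=1$. Here $F_x=[2x\ 0\ 0]$, $C=[0\ 2u\ 1]$ and $N_s=[e_1\ e_3]$, where the $e_i$ are the coordinate vectors. The matrix
\begin{equation*}
N_s^T[Q_{o1}\ Q_{o2}]=\begin{bmatrix}0&-2x\\1&0\end{bmatrix}
\end{equation*}
is non-singular, so Theorem \ref{main}(ii) applies with $T=t_f$. Since $Ae_3=\mathbf 0$ and $Ce_3=1$, the Gramian has $\mathcal G_{33}=t_f-t_0$. However, (\ref{riccati}) gives $\dot P_{33}=P_{33}^2-1$, so
\begin{equation*}
P_{33}(t_0)=\tanh(t_f-t_0)<\mathcal G_{33}.
\end{equation*}
The bound discussed in Section II-C therefore fails.

\textbf{Example 2:} If $N=[0\ 1]^T$, then $\kappa=-M_{12}$, which is non-zero for every controllable pair. Every non-zero trajectory of a stable under-damped closed loop then determines the weights. This confirms the soft-constrained simulations in Examples 1 and 3 of \cite{islam}.

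\textbf{Example 3:} Write $\ddot y=u$ in the states $x_1=y+\dot y$ and $x_2=y-\dot y$, so that
\begin{equation*}
M=\frac12\begin{bmatrix}1&-1\\1&-1\end{bmatrix},\qquad
N=\begin{bmatrix}1\\-1\end{bmatrix},\qquad \kappa=0.
\end{equation*}
For $c=[\tfrac12\ \tfrac12\ 1]^T$, the infinite horizon optimal control is $u=-y-\sqrt3\,\dot y$, and the closed loop is under-damped. Even so, no initial state determines the weights. Indeed, $x_1^2-x_2^2=4y\dot y$ is a total derivative. Under-damping alone is therefore not sufficient for solvability.

\section{Conclusion}
For bounded data on a finite interval, the rank condition of \cite{islam} has been derived from the identity (\ref{identity}) and the product rule, under slightly weaker hypotheses. The identity shows that the Riccati solution exists and that its null vectors start trajectories with zero residual. The rank condition excludes such trajectories, other than zero, from the subspace of unknown parameters. The same reasoning gives uniqueness for the finite horizon hard-constrained method and the second-order test of Corollary \ref{lti}. The infinite horizon hard-constrained problem, also studied in \cite{islam}, has not been considered.

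\end{document}
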